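# Counting Reliability Diagrams: Binary Checks for Multiclass Calibration

Claude

*Autonomous unpublished manuscript*

**Abstract.** A probabilistic classifier is auto-calibrated, or canonically calibrated, if the conditional law of the class given the forecast is the forecast. For two classes, one reliability diagram displays this property. For $k\ge3$ classes, practice relies on several diagrams for derived binary events, and the familiar choices are known to miss some forms of miscalibration. We determine how many diagrams are needed when the events can be chosen freely. To certify a smooth calibration error of at most $\varepsilon$, deterministic events require on the order of $\varepsilon^{-(k-2)}$ diagrams. For randomized events that depend continuously or smoothly on the forecast, the number is exactly $2k-3$ for all sufficiently small $\varepsilon>0$. Exact auto-calibration cannot be certified by finitely many deterministic or smooth events. It can be certified by Lipschitz ones, of which $\Theta(k)$ are necessary and sufficient. We construct such a family whose mean binary expected calibration error matches the multiclass expected calibration error up to absolute constants.

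**Contents.** 1 Introduction · 2 Binary checks of calibration · 3 From binary checks to auto-calibration · 4 Discussion · A Additional proofs · B Proofs of the entries in Table 1

## 1 Introduction

Probability forecasts can be taken at face value only if they agree with the frequencies at which events occur. For a binary outcome, this agreement has long been assessed by plotting the conditional event probability against the forecast probability (Murphy and Winkler, 1977). The resulting reliability diagram comes with stable estimators (Dimitriadis et al., 2021) and with well-understood measures of error (Kakade and Foster, 2008; Błasiok et al., 2023).

For more than two classes, the usual approach is to reduce the problem to binary ones. Zadrozny and Elkan (2002) use one-versus-rest and other code matrices, Guo et al. (2017) check the event that the top-ranked class occurs, and Kull et al. (2019) check each class separately. Gopalan et al. (2024) consider all subsets of the classes and all linear projections. Vaicenavicius et al. (2019) introduce calibration lenses, which allow the derived outcome to depend on the forecast in an arbitrary way.

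An auto-calibrated forecast passes all of these checks. The converse fails for the standard families, as shown by examples of Vaicenavicius et al. (2019) and Resin et al. (2026). Gupta and Ramdas (2022) develop a general framework of multiclass-to-binary reductions and place auto-calibration outside of it, because auto-calibration conditions on the whole probability vector. These findings concern particular reductions, and they leave the general question open:

> Is multiclass auto-calibration equivalent to the calibration of finitely many derived binary forecasts, and if so, how many are needed?

To our knowledge, earlier work gives neither a finite family with this property nor an impossibility theorem that covers arbitrary forecast-dependent events. We answer the question in both its exact and its approximate form. The answer depends on whether the derived events may be randomized, and on how regularly they vary with the forecast. Table 1 gives the resulting hierarchy. Two of our tools have classical origins, namely, the superposition theorem of Kolmogorov (1957) and the obstructions to smooth superpositions of Vitushkin and Henkin (1967). We indicate below where they enter.

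Section 2 introduces the setting, states the main result, and provides a counting lemma. Section 3 treats deterministic events, approximate certification, and exact certification in turn, and Section 4 discusses limitations. Auxiliary proofs are in Appendix A, and Appendix B assembles Table 1.

## 2 Binary checks of calibration

Throughout, there are $k\ge3$ classes, $d=k-1$, and $\Delta\subset\mathbb R^k$ is the probability simplex, with vertices $e_1,\dots,e_k$. When we refer to open sets, densities, or derivatives, we identify $f\in\Delta$ with $(f_1,\dots,f_d)\in\mathbb R^d$. Distances are measured by $|f-f'|=\max_{i\le d}|f_i-f_i'|$.

### 2.1 Auto-calibration and calibration error

By a forecast we mean a random vector $F\in\Delta$ together with an outcome $Y\in\{1,\dots,k\}$. Their joint law is arbitrary. The *residual* is
$$R=\mathbb E[e_Y\mid F]-F .$$
It is a Borel function of $F$, its entries sum to zero, and $\|R\|_1\le2$.

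**Definition 2.1.**

(a) The forecast is *auto-calibrated* if $R=0$ almost surely.

(b) Its *expected calibration error* is $\mathrm{ECE}=\mathbb E\|R\|_2$.

(c) Its *smooth calibration error* is
$$\mathrm{SCE}=\max_{i\le d}\,\sup_w\,\mathbb E[w(F)R_i],$$
where $w$ ranges over the 1-Lipschitz functions from $\mathbb R^d$ to $[-1,1]$.

Either error vanishes if, and only if, the forecast is auto-calibrated. Other choices of norms in (c), such as those of Gopalan et al. (2024), change SCE by factors that depend on $k$ only. We use without comment that a bounded real-valued Lipschitz function on a subset of a metric space extends to the whole space with the same bounds.

For a binary outcome $Z\in\{0,1\}$ with forecast probability $P$, we write
$$\mathrm{ece}=\mathbb E\big|\mathbb E[Z\mid P]-P\big|,\qquad \mathrm{sce}=\sup_h\mathbb E[h(P)(Z-P)],$$
where $h$ ranges over the 1-Lipschitz functions with values in $[-1,1]$.

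### 2.2 Lenses: A hierarchy of reductions to binary outcomes

The next definition adds randomization to the binary calibration lenses of Vaicenavicius et al. (2019).

**Definition 2.2.** A *lens* is a Borel map $a:\Delta\to[0,1]^k$. It induces a binary outcome $Z$, which is Bernoulli with parameter $a_Y(F)$ given $(F,Y)$. The probability that the forecast assigns to $Z=1$ is
$$P=p(F),\qquad p(f)=\langle a(f),f\rangle .$$
The forecast *passes* the lens if $\mathbb E[Z\mid P]=P$ almost surely. The lens is *deterministic* if it takes values in $\{0,1\}^k$, and *smooth* if it is infinitely differentiable.

Thus a lens corresponds to one ordinary reliability diagram, and passing means that the population version of the diagram lies on the diagonal. For bounded Borel functions $h$,
$$\mathbb E[h(P)(Z-P)]=\mathbb E\big[h(p(F))\,\langle a(F),R\rangle\big].\tag{1}$$
A forecast passes if, and only if, (1) vanishes for all such $h$. In particular, an auto-calibrated forecast passes every lens. For a family of lenses $a^1,\dots,a^r$, we write $p_q$, $P_q$, $\mathrm{ece}_q$, and $\mathrm{sce}_q$ for the quantities induced by $a^q$.

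**Example 2.3.**

(a) The constant lenses $a=e_i$ give class-wise calibration. The lens that selects a class of maximal probability gives confidence calibration.

(b) Let $F$ be uniform on the six permutations of $(1,2,3)/6$. Let $R=(1,-1,0)/6$ for even permutations and $R=-(1,-1,0)/6$ for odd ones. Each value of each coordinate occurs in one even and one odd permutation, so this forecast passes all lenses in (a). It is not auto-calibrated. This is a variant of an example of Vaicenavicius et al. (2019).

(c) Given Borel maps $\phi:\Delta\to[0,1]$ and $b:\Delta\to[-\frac12,\frac12]^k$, the formula
$$a_y(f)=\tfrac13\big(1+\phi(f)+b_y(f)-\langle b(f),f\rangle\big)\tag{2}$$
defines a lens with
$$p=\tfrac13(1+\phi),\qquad \langle a(F),R\rangle=\tfrac13\langle b(F),R\rangle .$$
Randomization therefore lets us choose the conditioning variable and the tested component of the residual separately.

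**Definition 2.4.** A family of lenses is *$\varepsilon$-complete* if every forecast that passes all of its members has $\mathrm{SCE}\le\varepsilon$. It is *complete* if every such forecast is auto-calibrated.

The family may depend on $k$ and $\varepsilon$, but not on the joint law of $F$ and $Y$. Our main result is as follows.

**Theorem 2.5.** *Let $k\ge3$ and $0<\varepsilon\le1/(16k^5)$. The least sizes of $\varepsilon$-complete and complete families of lenses are as stated in Table 1.*

**Table 1.** Least number of reliability diagrams. The constants in $\Theta_k$ depend on $k$ only.

| Lenses | $\varepsilon$-complete | Complete |
|---|---|---|
| Deterministic | $\Theta_k(\varepsilon^{-(k-2)})$ | no finite family |
| Smooth | $2k-3$ | no finite family |
| Lipschitz | $2k-3$ | between $2(k-1)$ and $64(k-1)$ |
| Continuous | $2k-3$ | between $2(k-1)$ and $64(k-1)$ |
| Borel | $k-1$ | $k-1$ |

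### 2.3 Forecasts with finitely many values

Suppose that $F$ is uniform on distinct points $f^1,\dots,f^N$, with residuals $R^1,\dots,R^N$. By (1), passing a lens means that
$$\sum_{j:\,p(f^j)=t}\langle a(f^j),R^j\rangle=0\tag{3}$$
for each value $t$ of $p$ on these points. These are homogeneous linear equations in $dN$ unknowns.

Resin et al. (2026, Proposition 3.13) obtain miscalibrated forecasts by fixing a lattice of interior forecast values, counting linear constraints, and perturbing the auto-calibrated solution. We need a quantitative version of their argument. Let
$$K=\big\{f\in\Delta:\tfrac1{2k}\le f_i\le\tfrac1k\text{ for }i\le d\big\}.$$
This is a cube of side $1/(2k)$, on which all $k$ class probabilities are at least $1/(2k)$.

**Lemma 2.6.** *Let $F$ be uniform on points $f^1,\dots,f^N\in K$ with pairwise distances at least $\gamma\in(0,2]$. Impose $m$ homogeneous linear equations on the residuals.*

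*(a) If $m<dN$, some forecast satisfies the equations and has $\mathrm{SCE}\ge\gamma/(4kdN)$.*

*(b) If $m\le N/2$, some forecast satisfies the equations and has $\mathrm{SCE}\ge\gamma/(8k)$.*

*Proof.* Zero-sum vectors $R^j$ with entries of modulus at most $1/(2k)$ are valid residuals, since then $f^j+R^j\in\Delta$. For $i\le d$, the assignment $w(f^j)=\frac\gamma2\operatorname{sign}R^j_i$ is 1-Lipschitz and bounded by one. Hence
$$\mathrm{SCE}\ge\frac{\gamma}{2N}\sum_j|R_i^j|.\tag{4}$$

For (a), take a nonzero solution and scale it so that its largest entry has modulus $1/(2k)$. As each $R^j$ sums to zero, some entry with $i\le d$ has modulus at least $1/(2kd)$. Apply (4).

For (b), put $R^j=t_j(e_1-e_k)/(2k)$. The solutions $t\in[-1,1]^N$ form a nonempty polytope. At a vertex, at least $N-m\ge N/2$ coordinates equal $\pm1$. Apply (4) with $i=1$. ∎

For an integer $n\ge1$, let $\Lambda_n$ be the set of points in $K$ whose coordinates are multiples of $1/(2kn)$. It has $(n+1)^d$ elements. On this lattice, part (b) gives
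$$\mathrm{SCE}\ge\frac1{16k^2n}\qquad\text{if}\qquad m\le\frac{(n+1)^d}{2}.\tag{5}$$

## 3 From binary checks to auto-calibration

Section 3.1 treats deterministic lenses. Section 3.2 shows that randomization removes the dependence of the count on $\varepsilon$, and finds the exact count for continuous lenses. Sections 3.3 and 3.4 concern complete families.

### 3.1 Deterministic lenses

The lower bound in the following result allows any measurable dependence of the events on the forecast.

**Theorem 3.1.** *Let $\varepsilon>0$. There is an $\varepsilon$-complete family of at most $(k-1)\lceil1/\varepsilon\rceil^{k-2}$ deterministic lenses. Every nonempty $\varepsilon$-complete family of deterministic lenses has at least*
$$\frac1{4k}\Big(\frac1{16k^2\varepsilon}\Big)^{k-2}$$
*members. In particular, no finite family of deterministic lenses is complete.*

*Proof.* Let $n=\lceil1/\varepsilon\rceil$. For each $i\le d$, partition $\Delta$ into at most $n^{d-1}$ cells by a grid of mesh $1/n$ in the coordinates $f_l$ with $l\le d$ and $l\ne i$. For each cell $C$, use the lens $a(f)=\mathbb 1_C(f)\,e_i$. A forecast that passes satisfies
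$$\mathbb E[\mathbb 1_C(F)\,h(F_i)\,R_i]=0$$
for all bounded Borel $h$. On each cell, a 1-Lipschitz function $w$ is within $1/n$ of a function of $f_i$. Summing over the cells gives $\mathbb E[w(F)R_i]\le1/n\le\varepsilon$.

Conversely, take $r\ge1$ deterministic lenses and put $n=\lfloor(4kr)^{1/(d-1)}\rfloor$. On $\Lambda_n$, each $p_q$ is a sum of class probabilities, so it takes at most $2kn+1$ values. The number of equations (3) is therefore at most
$$2kr(n+1)\le(n+1)^d/2 .$$
By (5), $\varepsilon$-completeness requires $\varepsilon\ge1/(16k^2n)$, which gives the lower bound. ∎

### 3.2 Approximate certification: Exactly $2k-3$ continuous lenses

We use shifted grids, as in Kolmogorov (1957), but in only $d-1$ of the $d$ coordinates. Each lens lays the thin tubes of one grid end to end along the horizontal axis of its diagram, and it is switched off between the tubes. At most $d-1$ lenses are affected at any forecast value, and any $d$ of the others determine the residual.

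**Theorem 3.2.** *There is a constant $C_k$ such that, for every $\varepsilon\in(0,1)$, some family of $2k-3$ smooth lenses satisfies*
$$\mathrm{SCE}\le\varepsilon+C_k\,\varepsilon^{-(k-2)}\max_q\mathrm{sce}_q\tag{6}$$
*for all forecasts. In particular, the family is $\varepsilon$-complete.*

*Proof.* Let $r=2d-1$, let $n\ge1$ be an integer to be chosen, and put $M=n+3$. Take two smooth functions on $\mathbb R$:

- a function $\chi$ with values in $[0,1]$ that equals zero where $\operatorname{dist}(t,\mathbb Z)\le1/(4r)$ and one where $\operatorname{dist}(t,\mathbb Z)\ge1/(2r)$;
- a nondecreasing function $\theta$ with $\theta(t)=\lceil t\rceil$ where $\operatorname{dist}(t,\mathbb Z)\ge1/(4r)$.

For $q=1,\dots,r$, define
$$\chi_q(f)=\prod_{l=1}^{d-1}\chi\Big(nf_l+\frac qr\Big),\qquad
\phi_q(f)=\frac1{2M^{d-1}}\Big(f_d+2\sum_{l=1}^{d-1}M^{l-1}\,\theta\Big(nf_l+\frac qr\Big)\Big).$$
The values of $\theta$ that occur lie in $[0,M-1]$, so $0\le\phi_q\le1$. For each $l$, at most one $q$ has $\operatorname{dist}(nf_l+q/r,\mathbb Z)<1/(2r)$. Hence $\chi_q(f)=1$ for at least $r-(d-1)=d$ indices $q$.

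Let $u_q=(1,q,\dots,q^{d-1})^\top$. Any $d$ of these vectors are linearly independent. The matrix
$$S(f)=\sum_q\chi_q(f)\,u_qu_q^\top$$
is therefore positive definite, with smallest eigenvalue bounded below by a positive constant that depends on $k$ only. Put $\beta_q(f)=\chi_q(f)S(f)^{-1}u_q$. Then $\sum_qu_q\beta_q(f)^\top$ is the identity matrix. Appending a zero as the $k$th entry of $\beta_q$, we obtain
$$R_i=\sum_qu_{q,i}\,\langle\beta_q(F),R\rangle\qquad\text{for }i\le d.\tag{7}$$
Let $A$ bound the moduli of all entries of all $u_q$ and $\beta_q(f)$. It can be chosen to depend on $k$ only. Let $a^q$ be the smooth lens (2) with $\phi=\phi_q$ and $b=\beta_q/(2A)$.

Fix a function $w$ as in Definition 2.1 (c). For $j\in\{1,\dots,n+1\}^{d-1}$ and $x\in[0,1]$, set
$$H_q\Big(x+2\sum_{l=1}^{d-1}M^{l-1}j_l\Big)=w\Big(\frac{j_1-q/r}{n},\dots,\frac{j_{d-1}-q/r}{n},\,x\Big).$$
The domain of $H_q$ consists of unit intervals at mutual distance at least one. The function is 1-Lipschitz on each of them and bounded by one, so it extends to a 2-Lipschitz function from $\mathbb R$ to $[-1,1]$. Then
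$$h_q(t)=H_q\big(2M^{d-1}(3t-1)\big)$$
is bounded by one and $12M^{d-1}$-Lipschitz.

If $\beta_q(f)\ne0$, then $\theta(nf_l+q/r)=\lceil nf_l+q/r\rceil$ for all $l\le d-1$, and so $|h_q(p_q(f))-w(f)|\le1/n$. Moreover, $\langle\beta_q(F),R\rangle=6A\langle a^q(F),R\rangle$, and this quantity has modulus at most $2A$. By (1),
$$\big|\mathbb E[w(F)\langle\beta_q(F),R\rangle]\big|\le\frac{2A}{n}+72AM^{d-1}\,\mathrm{sce}_q .$$
Together with (7), this yields
$$\mathrm{SCE}\le rA^2\Big(\frac2n+72M^{d-1}\max_q\mathrm{sce}_q\Big).$$
The choice $n=\lceil2rA^2/\varepsilon\rceil$ gives (6). ∎

For three classes, the theorem uses three diagrams, which is the number used in a class-wise check.

The matching lower bound rests on the fact that a continuous map cannot lower dimension without identifying distant points. We prove the following form of this fact in Appendix A.

**Lemma 3.3.** *Let $\Phi$ be a continuous map from $K$ to $\mathbb R^{d-1}$, or a continuous map from $K$ to $\mathbb R^d$ whose image has empty interior. For every $N\ge2$, some fiber of $\Phi$ contains $N$ points with pairwise distances at least $1/(4kN)$.*

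**Theorem 3.4.**

*(a) Every family of at most $2k-4$ continuous lenses is passed by a forecast with $\mathrm{SCE}>1/(16k^5)$.*

*(b) No family of at most $2k-3$ continuous lenses is complete.*

*Proof.* By adding lenses, we may assume that the family has the largest size allowed.

(a) There are $2d-2$ lenses. Lemma 3.3 provides $N=d$ points in $K$, with pairwise distances at least $1/(4kd)$, on which $p_1,\dots,p_{d-1}$ are constant. Each of the first $d-1$ lenses contributes one equation (3), and each of the others contributes at most $d$. The total is at most
$$(d-1)+(d-1)d=d^2-1<dN .$$
Lemma 2.6 (a) gives a forecast that passes and has $\mathrm{SCE}\ge1/(16k^2d^3)>1/(16k^5)$.

(b) There are $2d-1$ lenses. Consider $\Phi=(p_1,\dots,p_d)$ on $K$. If $\Phi(K)$ has an interior point, it contains a product grid with three values per coordinate, and we select one preimage of each grid point. Otherwise, Lemma 3.3 provides $3^d$ points in one fiber.

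In either case we have $N=3^d$ distinct points on which each of $p_1,\dots,p_d$ takes at most three values. The number of equations is at most $3d+(d-1)N$. This is less than $dN$, because $3d<3^d$ for $d\ge2$. Lemma 2.6 (a) gives a forecast that passes and is not auto-calibrated. ∎

By (6), binary errors of at most $\varepsilon^{k-1}/C_k$ guarantee $\mathrm{SCE}\le2\varepsilon$. The exponent $k-1$ is optimal among all families of bounded size, regardless of regularity.

**Proposition 3.5.** *For any $r\ge1$ lenses and any $\delta\in(0,1]$, there is a forecast with*
$$\max_q\mathrm{sce}_q\le\delta\qquad\text{and}\qquad \mathrm{SCE}\ge\frac1{16k^2}\Big(\frac{\delta}{4r}\Big)^{1/(k-1)} .$$

*Proof.* Partition $[0,1]$ into at most $2/\delta$ intervals of length at most $\delta$. For each lens, require (1) to vanish whenever $h$ is the indicator of one of these intervals. A 1-Lipschitz function is within $\delta$ of a step function on this partition, so these requirements imply $\mathrm{sce}_q\le\delta$. They amount to at most $2r/\delta$ homogeneous linear equations. Apply (5) with $n=\lfloor(4r/\delta)^{1/d}\rfloor$. ∎

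### 3.3 Exact certification: Smooth lenses fail

The lenses in Theorem 3.2 depend on $\varepsilon$, and for smooth lenses this cannot be avoided. Smoothness on one small open set already rules out completeness. The result thus also covers mixed families of smooth lenses and piecewise constant ones, such as the lens for confidence calibration.

**Theorem 3.6.** *Let $U$ be a nonempty open subset of $\Delta$. Let $v\ne0$ be a vector such that $f\pm v\in\Delta$ for all $f\in U$. Consider lenses $a^1,\dots,a^r$.*

*(a) If the lenses are smooth on $U$, some forecast passes all of them and has $R\in\{v,-v\}$ almost surely.*

*(b) If the lenses are continuously differentiable on $U$, then for every $\delta>0$ some forecast has $\max_q\mathrm{ece}_q\le\delta$ and $R\in\{v,-v\}$ almost surely.*

Every nonempty open set admits such a vector $v$ after shrinking. The undetected error can be large. For lenses that are smooth everywhere, we may take $U$ near $(e_1+e_2)/2$ and $v$ near $(e_1-e_2)/2$. The forecast then announces an almost fair coin, although the outcome is almost determined by $F$.

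The proof of (a) counts Taylor coefficients, a classical device in the study of superpositions (Ostrowski, 1920; Vitushkin and Henkin, 1967). Part (b) is proved in Appendix A.

*Proof of part (a).* Put $w_q=\langle a^q,v\rangle$ and $s=2r$. For $x\in U$, consider the equations
$$\sum_{|\alpha|\le s}\xi_\alpha\,\partial^\alpha\big(w_q\,p_q^{\,j}\big)(x)=0,\qquad 1\le q\le r,\quad0\le j\le s,$$
where $\alpha$ ranges over multi-indices in $d$ variables. There are $r(s+1)$ equations, and the number of unknowns $\xi_\alpha$ is
$$\binom{s+d}{d}\ge\binom{s+2}{2}=(r+1)(s+1).$$
The coefficient matrix is smooth in $x$, and its rank is constant near a point of maximal rank. By Cramer's rule, there is a smooth, nowhere vanishing solution vector $(\xi_\alpha(x))_\alpha$ on some open ball $U'\subseteq U$.

Let $L=\sum_\alpha\xi_\alpha\partial^\alpha$. For a smooth function $h$, the derivatives of $w_q\,h(p_q)$ at $x$ up to order $s$ do not change when $h$ is replaced by its Taylor polynomial of degree $s$ at $p_q(x)$. Therefore $L(w_q\,h(p_q))=0$ on $U'$.

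Since $L$ is not the zero operator, there is a smooth function $\zeta$ with compact support in $U'$ such that
$$\rho=\sum_\alpha(-1)^{|\alpha|}\partial^\alpha(\xi_\alpha\zeta)$$
is not identically zero. Integration by parts gives
$$\int\rho\,w_q\,h(p_q)\,\mathrm dx=0$$
for all $q$ and all smooth $h$, and hence for all bounded Borel $h$. Let $F$ have density proportional to $|\rho|$, and let $R=\operatorname{sign}(\rho(F))\,v$. Then (1) vanishes for every lens in the family. ∎

### 3.4 Exact certification: Linearly many Lipschitz lenses suffice

Theorem 3.6 (b) shows that finitely many continuously differentiable lenses cannot bound ECE up to a constant factor. Lipschitz lenses can.

**Theorem 3.7.** *There are $r=64(k-1)$ Lipschitz lenses such that every forecast satisfies*
$$\frac1{50}\,\mathrm{ECE}\;\le\;\frac1r\sum_{q=1}^r\mathrm{ece}_q\;\le\;\frac13\,\mathrm{ECE}.$$
*In particular, this family is complete.*

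Kolmogorov's theorem represents every continuous function of $d$ variables as a sum of univariate functions of $2d+1$ fixed inner functions. Applying it to each class separately, through (2), would give a complete family of $(k-1)(2k-1)$ continuous lenses. To obtain a linear count and absolute constants, we combine a covering of Kolmogorov's type with an error-correcting choice of class subsets.

The first lemma adapts the construction of Kolmogorov (1957). That inner functions can be Lipschitz is due to Fridman (1967), and the interpretation of superposition theorems in terms of separating measures is developed by Sternfeld (1985). We give a self-contained proof in Appendix A.

**Lemma 3.8.** *For every $r\ge1$, there are 1-Lipschitz functions $\phi_1,\dots,\phi_r:\Delta\to[0,1]$ and Borel sets $D_{q,n}\subseteq\Delta$ with the following properties for all $n\ge0$.*

*(a) Each $f\in\Delta$ belongs to $D_{q,n}$ for all but at most $d$ indices $q$.*

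*(b) For each $q$, there are finitely many disjoint intervals $I$ such that the sets $D_{q,n}\cap\phi_q^{-1}(I)$ cover $D_{q,n}$ and have diameter at most $2^{1-n}$.*

The second lemma is a spreading property of the kind that occurs in Euclidean sections of $\ell_1$ (Kashin, 1977) and in $\ell_1$ decoding (Candès and Tao, 2005). Its proof is also in Appendix A.

**Lemma 3.9.** *Let $r=64d$. There are $\sigma_1,\dots,\sigma_r\in\{-1,1\}^k$ such that, for all zero-sum vectors $v\in\mathbb R^k$ and all index sets $J$ with $|J|\le d$,*
$$\sum_{q\notin J}|\langle\sigma_q,v\rangle|-\sum_{q\in J}|\langle\sigma_q,v\rangle|\ge0.12\,r\,\|v\|_2,
\qquad\sum_q|\langle\sigma_q,v\rangle|\le2r\,\|v\|_2 .$$

*Proof of Theorem 3.7.* Let $a^q$ be the Lipschitz lens (2) with $\phi=\phi_q$ and $b=\sigma_q/2$. Put $z_q=\langle\sigma_q,R\rangle$. Then
$$6\,\mathrm{ece}_q=\mathbb E\big|\mathbb E[z_q\mid\phi_q(F)]\big| .$$
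Jensen's inequality and the second bound in Lemma 3.9 give the upper bound.

For the lower bound, fix $q$ and $n$. Write $C_I=D_{q,n}\cap\phi_q^{-1}(I)$ for the cells in Lemma 3.8 (b). As the intervals are disjoint,
$$6\,\mathrm{ece}_q\ge\sum_I\big|\mathbb E[z_q\mathbb 1\{\phi_q(F)\in I\}]\big|
\ge\sum_I\big|\mathbb E[z_q\mathbb 1\{F\in C_I\}]\big|-\mathbb E\big[|z_q|\mathbb 1\{F\notin D_{q,n}\}\big].\tag{8}$$

We claim that, as $n\to\infty$,
$$\sum_I\big|\mathbb E[z_q\mathbb 1\{F\in C_I\}]\big|\ge\mathbb E\big[|z_q|\mathbb 1\{F\in D_{q,n}\}\big]-o(1).\tag{9}$$
Suppose first that $z_q$ is a continuous function of $F$, with modulus of continuity $\omega$. On each cell, it either does not change sign or has modulus at most $\omega(2^{1-n})$. Thus (9) holds with error $\omega(2^{1-n})$. In general, $z_q$ can be approximated in $L^1$ by continuous functions $\tilde z$ of $F$. Replacing $z_q$ with $\tilde z$ changes both the sum and the expectation in (9) by at most $\mathbb E|z_q-\tilde z|$, uniformly in $n$. This proves the claim.

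Let $J_n=\{q:F\notin D_{q,n}\}$, which has at most $d$ elements. Summing (8) over $q$, and using (9) and Lemma 3.9, we get
$$6\sum_q\mathrm{ece}_q\ge\mathbb E\Big[\sum_{q\notin J_n}|z_q|-\sum_{q\in J_n}|z_q|\Big]-o(1)\ge0.12\,r\,\mathrm{ECE}-o(1).$$
Letting $n\to\infty$ completes the proof. ∎

The same family tolerates errors in the weaker sense of smooth calibration, at every accuracy level.

**Corollary 3.10.** *For the lenses in Theorem 3.7 and every $\varepsilon>0$, there is a $\delta>0$ such that $\max_q\mathrm{sce}_q\le\delta$ implies $\mathrm{SCE}\le\varepsilon$ for all forecasts.*

*Proof.* The joint laws on $\Delta\times\{1,\dots,k\}$ form a weakly compact set. Both SCE and $\mathrm{sce}_q$ are suprema of expectations over uniformly bounded, equicontinuous families of functions of $(F,Y)$, so they are weakly continuous. If the claim failed, some limit law would have $\mathrm{sce}_q=0$ for all $q$ and $\mathrm{SCE}\ge\varepsilon$. This contradicts completeness. ∎

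## 4 Discussion

Multiclass auto-calibration is equivalent to the calibration of linearly many derived binary forecasts. Such a reduction must use randomization, and it cannot be smooth. At any fixed, sufficiently small positive accuracy, smooth reductions are available, and the least number of diagrams is $2k-3$.

These results count diagrams, and they do not remove the statistical cost of a large number of classes. Auditing the full smooth calibration error requires a sample size that is exponential in $k$ (Gopalan et al., 2024). Proposition 3.5 shows where the dimension reappears in a reduction: a bounded number of diagrams must be resolved to precision of order $\varepsilon^{k-1}$. Our derived events are also harder to interpret than the occurrence of a given class. By Theorem 3.1, insisting on non-randomized events raises the number of diagrams to order $\varepsilon^{-(k-2)}$.

Three questions remain. We have determined the least size of a complete continuous family only up to a factor of 32. We do not know whether a single continuous family can achieve a polynomial relation between $\delta$ and $\varepsilon$ in Corollary 3.10. Finally, Theorem 3.6 (b) rules out a linear error bound for continuously differentiable lenses, but it does not decide whether finitely many of them can be complete.

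## A Additional proofs

*Proof of Lemma 3.3.* We use two classical facts from Hurewicz and Wallman (1941, Chapters IV and V).

1. A compact subset of $\mathbb R^{d-1}$, or a compact subset of $\mathbb R^d$ with empty interior, has dimension at most $d-1$. Hence each of its open covers has a finite closed refinement in which no point lies in more than $d$ sets.
2. If a $d$-dimensional cube is covered by finitely many closed sets, none of which meets two opposite faces, then some point lies in at least $d+1$ of the sets. This is Lebesgue's covering theorem.

Let $\gamma=1/(4kN)$ and suppose that the claim fails. For $y\in\Phi(K)$, a maximal $\gamma$-separated subset of the fiber over $y$ has at most $N-1$ points. Let $U_y$ be the union of the open balls of radius $\gamma$ around them. This set contains the fiber. It has finitely many connected components, each of diameter at most $2\gamma(N-1)<1/(2k)$.

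The set $V_y=\Phi(K)\setminus\Phi(K\setminus U_y)$ is an open neighborhood of $y$ in $\Phi(K)$, and its preimage lies in $U_y$. Refine the cover $(V_y)_y$ as in the first fact. The preimage of each member lies in some $U_y$, whose components split it into finitely many disjoint closed pieces.

All these pieces together cover $K$, and no point lies in more than $d$ of them. Each piece has diameter less than the side of $K$, so none meets two opposite faces. This contradicts the second fact. ∎

*Proof of Theorem 3.6 (b).* Shrink $U$ to a ball on which each $p_q$ is either constant or has a nowhere vanishing gradient. Fix $x_0\in U$ and put $g_q=\nabla p_q(x_0)$. As $d\ge2$, we can choose nonzero vectors $u_q$ orthogonal to $g_q$.

Let $\zeta$ be a nonzero smooth function with compact support in the open unit ball, and let $\rho=\partial_{u_1}\cdots\partial_{u_r}\zeta$. A directional derivative of a nonzero, compactly supported smooth function is nonzero, so we may normalize to $\int|\rho|=1$. Integrating first along the direction $u_q$ shows that
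$$\int\rho(x)\,h(\langle g_q,x\rangle)\,\mathrm dx=0\tag{10}$$
for all bounded Borel $h$.

Let $X$ have density $|\rho|$. For small $t>0$, let $F=x_0+tX$ and $R=\operatorname{sign}(\rho(X))\,v$. Put $w_q=\langle a^q,v\rangle$ and
$$p_{q,t}(x)=\frac{p_q(x_0+tx)-p_q(x_0)}{t}.$$
By (1) and the continuity of $w_q$,
$$\mathrm{ece}_q\le|w_q(x_0)|\,\sup_{|h|\le1}\Big|\int\rho(x)\,h(p_{q,t}(x))\,\mathrm dx\Big|+o(1)\qquad\text{as }t\to0 .$$

If $p_q$ is constant, the integral vanishes by (10). Otherwise, define
$$T_t(x)=x+\big(p_{q,t}(x)-\langle g_q,x\rangle\big)\frac{g_q}{\|g_q\|_2^2},$$
so that $\langle g_q,T_t(x)\rangle=p_{q,t}(x)$. On the closed unit ball, $T_t$ converges to the identity in the $C^1$ norm. For small $t$, it is thus a diffeomorphism onto its image. By the change of variables formula, it maps the signed density $\rho$ to a signed density $\rho_t$ with $\|\rho_t-\rho\|_{L^1}\to0$. By (10), the supremum above is at most $\|\rho_t-\rho\|_{L^1}$. Hence $\mathrm{ece}_q\to0$ for every $q$. ∎

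*Proof of Lemma 3.8.* We construct colorings $c_n:[0,1]\to\{1,\dots,r\}$, each constant on the members of a finite partition into intervals with rational endpoints. Let $c_0$ assign the $r$ colors to $r$ consecutive intervals of equal length.

Given $c_{n-1}$, take a rational number $\ell_n\in(0,1)$, to be specified below. In each dyadic interval of length $2^{-n}$, split the initial piece of length $\ell_n2^{-n}$ into $r$ equal parts, and recolor these with the $r$ colors. This defines $c_n$. It differs from $c_{n-1}$ on a set of measure at most $\ell_n$. Under $c_n$, every color has positive measure in every dyadic interval of length $2^{-n}$.

Choose positive numbers $\lambda_1,\dots,\lambda_d$ that sum to one and are linearly independent over the rationals. Define
$$\psi_{q,n}(t)=\int_0^t\mathbb 1\{c_n(s)=q\}\,\mathrm ds,\qquad
\phi_{q,n}(f)=\sum_{i=1}^d\lambda_i\,\psi_{q,n}(f_i),$$
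and
$$D_{q,n}=\{f\in\Delta:c_n(f_i)\ne q\text{ for all }i\le d\}.$$
Property (a) holds because $d$ coordinates carry at most $d$ colors. Each $\phi_{q,n}$ is 1-Lipschitz with values in $[0,1]$, and $\|\phi_{q,n}-\phi_{q,n-1}\|_\infty\le\ell_n$.

Where $c_n\ne q$, the function $\psi_{q,n}$ takes finitely many values, all of them rational. Thus $T_{q,n}=\phi_{q,n}(D_{q,n})$ is finite. Suppose that $f,f'\in D_{q,n}$ have the same image under $\phi_{q,n}$. Rational independence gives $\psi_{q,n}(f_i)=\psi_{q,n}(f_i')$ for all $i\le d$. The interval between $f_i$ and $f_i'$ then contains no dyadic interval of length $2^{-n}$, and so
$$|f-f'|\le2^{1-n}.\tag{11}$$

Let $\delta_n\in(0,1]$ be a lower bound on the distance between distinct elements of $T_{q,n}$, valid for all $q$. It depends on $c_n$ only. We can therefore choose, recursively,
$$\ell_n\le2^{-n-2}\min_{m<n}\delta_m .$$
Then $\phi_{q,n}$ converges uniformly to a 1-Lipschitz function $\phi_q$ with values in $[0,1]$, and $\|\phi_q-\phi_{q,n}\|_\infty\le\delta_n/4$.

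The intervals $I_t=(t-\delta_n/2,\,t+\delta_n/2)$, where $t\in T_{q,n}$, are disjoint. For $f\in D_{q,n}$, we have $\phi_q(f)\in I_t$ if, and only if, $\phi_{q,n}(f)=t$. Property (b) now follows from (11). ∎

*Proof of Lemma 3.9.* Draw $\sigma,\sigma_1,\dots,\sigma_r$ independently and uniformly from $\{-1,1\}^k$. Let $B$ be the Euclidean unit ball of the zero-sum subspace, and let $\Pi$ be the orthogonal projection onto this subspace.

For any 1-Lipschitz function $g:\mathbb R\to\mathbb R$, the symmetrization and contraction inequalities (Shalev-Shwartz and Ben-David, 2014, Lemmas 26.2 and 26.9) give
$$\mathbb E\sup_{v\in B}\Big(\frac1r\sum_qg(\langle\sigma_q,v\rangle)-\mathbb E\,g(\langle\sigma,v\rangle)\Big)
\le\frac2r\,\mathbb E\Big\|\Pi\sum_q\sigma_q\Big\|_2\le2\sqrt{\frac dr}=\frac14 .$$
Here the symmetrizing signs are absorbed into the vectors $\sigma_q$.

Let $\tau(t)=|t|-2(|t|-4)_+$, which is 1-Lipschitz. Let $W_1$ and $W_2$ be the suprema above for $g=-\tau$ and $g=|\cdot|$, respectively. Both are nonnegative, since $0\in B$. As $\mathbb E[3W_1+W_2]\le1$, some realization has $W_1\le1/3$ and $W_2\le1$. Fix such a realization.

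By homogeneity, we may assume that $\|v\|_2=1$. Put $t_q=\langle\sigma_q,v\rangle$. We have $\mathbb E\langle\sigma,v\rangle^2=1$, and the sharp Khinchin inequality (Szarek, 1976) states that $\mathbb E|\langle\sigma,v\rangle|\ge1/\sqrt2$. The second claim follows from
$$\frac1r\sum_q|t_q|\le1+W_2\le2 .$$

For the first claim, the inequality $(|t|-4)_+\le t^2/16$ gives $\mathbb E\,\tau(\langle\sigma,v\rangle)\ge1/\sqrt2-1/8$. Furthermore, $|t|\ge\tau(t)$ and $-|t|\ge\tau(t)-8$ for all $t$. Therefore
$$\frac1r\Big(\sum_{q\notin J}|t_q|-\sum_{q\in J}|t_q|\Big)\ge\frac1r\sum_q\tau(t_q)-\frac{8d}{r}
\ge\frac1{\sqrt2}-\frac18-\frac13-\frac18>0.12 .\qquad∎$$

## B Proofs of the entries in Table 1

The row for deterministic lenses follows from Theorem 3.1.

Smooth lenses are Lipschitz, and Lipschitz lenses are continuous. The three entries $2k-3$ thus follow from Theorem 3.2 and Theorem 3.4 (a). Theorem 3.6 (a) excludes finite complete families of smooth lenses. For Lipschitz and continuous lenses, Theorem 3.4 (b) gives the lower bound $2(k-1)$, and Theorem 3.7 gives the upper bound $64(k-1)$.

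It remains to treat Borel lenses. Let $\phi:\Delta\to[0,1]$ be a Borel isomorphism, and use the lenses (2) with $b=e_q/2$ for $q=1,\dots,d$. Conditioning on $P_q$ is then the same as conditioning on $F$. A forecast that passes has $R_1=\dots=R_d=0$ almost surely, and hence is auto-calibrated.

Conversely, fewer than $d$ lenses impose fewer than $d$ equations (3) on a constant forecast in $K$. Lemma 2.6 (a), with $N=1$ and $\gamma=2$, gives a forecast that passes and has $\mathrm{SCE}\ge1/(2kd)>\varepsilon$. This completes the proof of Theorem 2.5. ∎
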